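\documentclass[conference,letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{A Short Proof of the Supermodular Regime of\\ Rényi Entropy on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered probability distributions on $n$ points form a lattice under majorization. Yadav and Shkel showed that the Rényi entropy is supermodular on this lattice for $\alpha\in\{0\}\cup[1,\infty]$. We give a short, self-contained proof. It rests on one fact: the mass that a least upper bound carries in excess of a threshold is the larger of the two individual excesses. Integration over the threshold then replaces the construction of the least upper bound and the analysis of crossing Lorenz curves. The same tool recovers subadditivity of the Rényi entropy for $\alpha\in[0,\infty]$, and both properties of the Tsallis entropy for $\alpha\in[0,\infty)$. Finally, one explicit family shows that the Rényi entropy is neither supermodular nor submodular whenever $\alpha\in(0,1)$ and $n\geq3$.
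\end{abstract}

\section{Introduction}

Majorization~\cite{marshall} ranks probability distributions by how much mass their most likely outcomes carry. Two distributions need not be comparable, but they always have a greatest lower bound and a least upper bound~\cite{bapat}. It is therefore natural to ask how the entropies of these four distributions are related. For the Shannon entropy, Cicalese and Vaccaro~\cite{cv} answered with two inequalities, subadditivity and supermodularity. Harremoës~\cite{har} simplified their proofs (see the account in~\cite{bv}), and van Erven and Harremoës~\cite{van} related the lattice of Lorenz diagrams to Rényi divergence. Subadditivity of the Tsallis entropy for $\alpha\geq1$ is due to Bhatia, Singh and Kumar~\cite{bhatia}.
\smallbreak
Yadav and Shkel~\cite{ys} treated Rényi and Tsallis entropies of all non-negative orders. Their supermodularity proof follows the two envelopes of a pair of Lorenz curves and applies Jensen's inequality three times, the last time to a least concave majorant. Stévins, Jabbour, Deside and Cerf~\cite{sjdc} gave a discrete proof, which is the closest to ours. They form the possibly unsorted increments of the upper envelope and build $T$-transforms according to whether the partial sums cross. They then compare this auxiliary vector with the least upper bound, carry the comparison over to concatenated vectors, and invoke the Hardy--Littlewood--Pólya inequality. Building on~\cite{ys}, Bruno and Vaccaro~\cite{bv} covered Sharma--Mittal entropies, and Hariharan, Krishnan and Deshpande~\cite{hkd} found the equality cases of Rényi supermodularity for $1<\alpha<\infty$.

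\subsection{Our Contributions}
We reprove the five theorems of~\cite{ys}, with their equality statements and under the same numbering. In place of the Lorenz curve of $\bp$, we use its excess function $E_{\bp}(t)=\sum_i\max\{p_i-t,0\}$.
\smallbreak
\noindent$\bullet$ \textbf{Supermodularity of Rényi entropy.}
Our main contribution is the proof of Theorem~\ref{thm:super}, for $\alpha\in\{0\}\cup[1,\infty]$. It consists of the identity $E_{\bp\vee\bq}=\max\{E_{\bp},E_{\bq}\}$, one elementary integral, and one line of algebra. It uses no formula for $\bp\vee\bq$, no case analysis of crossings, and neither Jensen's inequality nor that of Hardy, Littlewood and Pólya.
\smallbreak
\noindent$\bullet$ \textbf{The remaining orders.}
A single family refutes both supermodularity and submodularity for every $\alpha\in(0,1)$ and $n\geq3$. It replaces the numerical examples of~\cite{ys}.
\smallbreak
\noindent$\bullet$ \textbf{Subadditivity and Tsallis entropy.}
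For $0<\alpha<\infty$, each of the other three theorems follows by integrating one inequality between excess functions. The orders below, at and above $1$ are handled together.
\smallbreak
The excess function is classical~\cite{marshall}, and its behavior under suprema is familiar from the convex order (see Remark~\ref{rem:credit}). What we add is its use as a direct route to these entropy inequalities. The comparison of comonotone and independent couplings in~\cite{ys} is not needed, and we do not revisit it.

\section{Notations and Preliminaries}

Let $\cP_n$ be the set of probability mass functions (PMFs) $\bp=(p_1,\ldots,p_n)$ with $p_1\geq\cdots\geq p_n\geq0$. Capital letters denote partial sums, so that $P_k=p_1+\cdots+p_k$ and $P_0=0$. We call $(1,0,\ldots,0)$ the deterministic PMF. We write $[n]=\{1,\ldots,n\}$ and $[x]_+=\max\{x,0\}$. Logarithms are natural.

\begin{definition}[Rényi and Tsallis entropies]
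Put $S_\alpha(\bp)=\sum_{i:\,p_i>0}p_i^\alpha$, so that $S_0$ is the size of the support. For $\alpha\in[0,\infty)\setminus\{1\}$,
\begin{align*}
H_\alpha(\bp)\triangleq\frac{\log S_\alpha(\bp)}{1-\alpha},
\qquad
T_\alpha(\bp)\triangleq\frac{1-S_\alpha(\bp)}{\alpha-1}.
\end{align*}
The limiting cases are $H_1(\bp)=T_1(\bp)=-\sum_ip_i\log p_i$ and $H_\infty(\bp)=-\log p_1$.
\end{definition}

For each finite $\alpha$, $H_\alpha$ is a strictly increasing function of $T_\alpha$. All these entropies vanish at the deterministic PMF and are positive elsewhere.

\begin{definition}[Excess function]
For $\bp\in\cP_n$ and $t\in[0,1]$,
\begin{align}\label{eq:E}
E_{\bp}(t)\triangleq\sum_{i=1}^n[p_i-t]_+=\max_{0\leq k\leq n}\,(P_k-kt).
\end{align}
\end{definition}

The two expressions agree because the positive terms among the $p_i-t$ come first. For $\alpha>1$ we have $x^\alpha=\alpha(\alpha-1)\int_0^x(x-t)t^{\alpha-2}\,dt$. Summing over the masses of $\bp$ gives
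\begin{align}\label{eq:S}
S_\alpha(\bp)=\alpha(\alpha-1)\int_0^1E_{\bp}(t)\,t^{\alpha-2}\,dt,\qquad 1<\alpha<\infty.
\end{align}

\section{The Majorization Lattice}

\begin{definition}[Majorization]
For $\bp,\bq\in\cP_n$, we write $\bp\preceq\bq$ if $P_k\leq Q_k$ for all $k\in[n]$. PMFs of different lengths are compared after appending zeros.
\end{definition}

We recall why this order is a lattice~\cite{bapat,cv}. The partial-sum sequences of members of $\cP_n$ are exactly the non-decreasing concave sequences on $\{0,\ldots,n\}$ that run from $0$ to $1$. A pointwise infimum of such sequences is another one, so every non-empty family has a greatest lower bound (glb). In particular, the glb $\bw=\bp\wedge\bq$ satisfies
\begin{align}\label{eq:glb}
W_k=\min\{P_k,Q_k\}.
\end{align}
The least upper bound (lub) $\bp\vee\bq$ exists as the glb of all common upper bounds, one of which is the deterministic PMF. From~\eqref{eq:glb} we also read off
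\begin{align}\label{eq:ends}
w_1=\min\{p_1,q_1\},\qquad S_0(\bw)=\max\{S_0(\bp),S_0(\bq)\}.
\end{align}

The next lemma is the key step.

\begin{lemma}\label{lem:join}
Let $\bp,\bq\in\cP_n$. If $\bp\preceq\bq$, then $E_{\bp}\leq E_{\bq}$. For arbitrary $\bp$ and $\bq$,
\begin{align*}
E_{\bp\wedge\bq}\leq\min\{E_{\bp},E_{\bq}\},
\qquad
E_{\bp\vee\bq}=\max\{E_{\bp},E_{\bq}\}.
\end{align*}
\end{lemma}
\begin{proof}
Monotonicity is immediate from~\eqref{eq:E}, and it gives everything except the upper bound on $E_{\bp\vee\bq}$. Fix $t$, let $c=\max\{E_{\bp}(t),E_{\bq}(t)\}\geq0$, and set
\begin{align*}
R_0=0,\qquad R_k=\min\{1,\,c+kt\}\quad(k\in[n]).
\end{align*}
By~\eqref{eq:E}, $P_k,Q_k\leq R_k$ for all $k$, and in particular $R_n=1$. The sequence $\min\{1,c+kt\}$ is non-decreasing and concave, and it stays so when its value at $k=0$ is lowered to $0$. Hence the $R_k$ are the partial sums of a common upper bound $\br\in\cP_n$ of $\bp$ and $\bq$. Therefore $\bp\vee\bq\preceq\br$, and $E_{\bp\vee\bq}(t)\leq E_{\br}(t)\leq c$.
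\end{proof}

\begin{remark}\label{rem:credit}
By~\eqref{eq:E}, $E_{\bp}$ is a Legendre transform of the Lorenz curve. The identity for the lub is thus dual to the description of its Lorenz diagram as the convex hull of a union~\cite{van}. It is the finite counterpart of the formula for suprema in the convex order (cf.~\cite{kr}). Adding the two relations of the lemma gives $E_{\bp\wedge\bq}+E_{\bp\vee\bq}\leq E_{\bp}+E_{\bq}$, which is an equivalent form of the majorization relation in~\cite[Theorem~1]{sjdc}.
\end{remark}

The proof of Theorem~\ref{thm:super} needs nothing more and can be read next. For subadditivity and for the Tsallis entropy, we use a version of~\eqref{eq:S} that holds for all positive finite orders.

\begin{lemma}\label{lem:int}
For every $\alpha\in(0,\infty)$ and $\bp\in\cP_n$,
\begin{align*}
T_\alpha(\bp)=\alpha\int_0^1\bigl(1-t-E_{\bp}(t)\bigr)\,t^{\alpha-2}\,dt.
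\end{align*}
\end{lemma}
\begin{proof}
This is a direct integration, carried out in Appendix~\ref{app:int}.
\end{proof}

\section{Subadditivity Property}

\begin{theorem}\label{thm:sub}
For every $\alpha\in[0,\infty]$ and $\bp,\bq\in\cP_n$,
\begin{align*}
H_\alpha(\bp\wedge\bq)\leq H_\alpha(\bp)+H_\alpha(\bq),
\end{align*}
with equality exactly when $\bp$ or $\bq$ is deterministic.
\end{theorem}
\begin{proof}
Let $\bw=\bp\wedge\bq$. If one PMF is deterministic, then $\bw$ is the other one and equality holds. So assume $p_1,q_1<1$. For $\alpha\in\{0,\infty\}$, \eqref{eq:ends} gives $H_\alpha(\bw)=\max\{H_\alpha(\bp),H_\alpha(\bq)\}$, which is smaller than the sum.

For $0<\alpha<\infty$ we use the independent coupling, as in~\cite{ys}. Let $\pi\in\cP_{n^2}$ list the entries of the matrix $(p_iq_j)$. Any $k\leq n$ entries lie in at most $k$ rows and at most $k$ columns, so their sum is at most $\min\{P_k,Q_k\}$. Thus $\pi\preceq\bw$ and $E_\pi\leq E_{\bw}$. On the non-empty interval $(p_1q_1,w_1)$ we have $E_\pi=0<E_{\bw}$. Lemma~\ref{lem:int} gives $T_\alpha(\bw)<T_\alpha(\pi)$, and hence $H_\alpha(\bw)<H_\alpha(\pi)=H_\alpha(\bp)+H_\alpha(\bq)$.
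\end{proof}

\begin{theorem}\label{thm:subT}
For every $\alpha\in[0,\infty)$ and $\bp,\bq\in\cP_n$,
\begin{align*}
T_\alpha(\bp\wedge\bq)\leq T_\alpha(\bp)+T_\alpha(\bq),
\end{align*}
with equality exactly when $\bp$ or $\bq$ is deterministic.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:subT}.
\end{proof}

\section{Supermodularity Property}

\begin{definition}
We call $f:\cP_n\to\mathbb{R}$ supermodular if $f(\bp)+f(\bq)\leq f(\bp\wedge\bq)+f(\bp\vee\bq)$ for all $\bp,\bq\in\cP_n$. We call it submodular if the reverse inequality always holds, and modular if equality always holds.
\end{definition}

\begin{theorem}\label{thm:super}
For every $\alpha\in\{0\}\cup[1,\infty]$ and $\bp,\bq\in\cP_n$,
\begin{align*}
H_\alpha(\bp)+H_\alpha(\bq)\leq H_\alpha(\bp\wedge\bq)+H_\alpha(\bp\vee\bq).
\end{align*}
Moreover, $H_0$ and $H_\infty$ are modular.
\end{theorem}
\begin{proof}
Write $\bw=\bp\wedge\bq$ and $\bv=\bp\vee\bq$. Let $1<\alpha<\infty$ and $S=S_\alpha$. By Lemma~\ref{lem:join}, $E_{\bw}\leq\min\{E_{\bp},E_{\bq}\}$ and $E_{\bw}+E_{\bv}\leq E_{\bp}+E_{\bq}$. Integrating as in~\eqref{eq:S},
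\begin{align*}
S(\bw)\leq\min\{S(\bp),S(\bq)\},\qquad S(\bv)\leq S(\bp)+S(\bq)-S(\bw).
\end{align*}
We pass from sums to products as in~\cite{ys}. Substituting the bound on $S(\bv)$,
\begin{align*}
S(\bp)S(\bq)-S(\bw)S(\bv)\geq\bigl(S(\bp)-S(\bw)\bigr)\bigl(S(\bq)-S(\bw)\bigr)\geq0.
\end{align*}
Taking logarithms of the two products and dividing by $1-\alpha<0$ proves the inequality. Letting $\alpha\downarrow1$ gives it for $\alpha=1$.
\smallbreak
\noindent\textbf{(Modularity for $\alpha\in\{0,\infty\}$).}
For any $\br\in\cP_n$, the smallest zero of $E_{\br}$ is $r_1$, and $E_{\br}(t)=1-tS_0(\br)$ for small $t>0$. Hence $E_{\bv}=\max\{E_{\bp},E_{\bq}\}$ yields
\begin{align}\label{eq:ends2}
v_1=\max\{p_1,q_1\},\qquad S_0(\bv)=\min\{S_0(\bp),S_0(\bq)\}.
\end{align}
By~\eqref{eq:ends} and~\eqref{eq:ends2}, the numbers $H_\alpha(\bw),H_\alpha(\bv)$ are $H_\alpha(\bp),H_\alpha(\bq)$ in some order.
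\end{proof}

\begin{theorem}\label{thm:counter}
If $\alpha\in(0,1)$ and $n\geq3$, then $H_\alpha$ is neither supermodular nor submodular on $\cP_n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}
The condition $n\geq3$ is necessary: for $n\leq2$ the lattice is a chain, so every function is modular. In~\cite{ys}, the failure of supermodularity is checked numerically at four orders for one pair in $\cP_4$. That pair satisfies the supermodular inequality strictly at $\alpha=1$, so by continuity it does not cover the orders just below $1$.
\end{remark}

\begin{theorem}\label{thm:superT}
For every $\alpha\in[0,\infty)$, $T_\alpha$ is supermodular on $\cP_n$. Moreover, $T_0$ is modular.
\end{theorem}
\begin{proof}
For $\alpha>0$, Lemmas~\ref{lem:join} and~\ref{lem:int} give
\begin{align*}
T_\alpha(\bp\wedge\bq)+T_\alpha(\bp\vee\bq)-T_\alpha(\bp)-T_\alpha(\bq)
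=\alpha\int_0^1\bigl(\min\{E_{\bp}(t),E_{\bq}(t)\}-E_{\bp\wedge\bq}(t)\bigr)\,t^{\alpha-2}\,dt\geq0.
\end{align*}
The function $T_0=S_0-1$ is modular by~\eqref{eq:ends} and~\eqref{eq:ends2}.
\end{proof}

\section{Applications to Econometrics}

Cicalese, Gargano and Vaccaro~\cite{cgv} compare two populations through the metric
\begin{align*}
d(\bp,\bq)=H_1(\bp)+H_1(\bq)-2H_1(\bp\vee\bq),
\end{align*}
which reduces to the Theil index of $\bp$ when $\bq$ is uniform. Since $2\max\{x,y\}-x-y=|x-y|$, Lemmas~\ref{lem:join} and~\ref{lem:int} give
\begin{align*}
d(\bp,\bq)=\int_0^1\bigl|E_{\bp}(t)-E_{\bq}(t)\bigr|\,\frac{dt}{t}.
\end{align*}
For a vector $\bp$ of income shares, $E_{\bp}(t)$ is the revenue raised by capping every share at $t$. So $d$ is a weighted $L^1$ distance between two revenue curves, which explains its triangle inequality.

\section{Conclusion}

The excess function is monotone under majorization and turns least upper bounds into maxima. It is therefore submodular at each threshold. Integration transfers this to supermodularity of the Tsallis entropies, and for $\alpha>1$ a single factorization transfers it to the Rényi entropies. For $0<\alpha<1$ the Rényi inequality fails already on three points.

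\appendix
\subsection{Proof of Lemma~\ref{lem:int}}\label{app:int}
\begin{proof}
For $x\in(0,1]$ let $h(x)=x\int_x^1t^{\alpha-2}\,dt$, and let $h(0)=0$. Then $(\alpha-1)h(x)=x-x^\alpha$, and $h(x)=-x\log x$ when $\alpha=1$. So $T_\alpha(\bp)=\sum_ih(p_i)$ for every $\alpha>0$. The quantity $x(1-t)-[x-t]_+$ equals $t(1-x)$ for $t\leq x$ and $x(1-t)$ for $t\geq x$. Hence
\begin{align*}
\alpha\int_0^1\bigl(x(1-t)-[x-t]_+\bigr)t^{\alpha-2}\,dt
=(1-x)x^\alpha+\alpha h(x)-x(1-x^\alpha)=h(x).
\end{align*}
Summing over $x=p_1,\ldots,p_n$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:subT}}\label{app:subT}
\begin{proof}
Let $\bw=\bp\wedge\bq$. The deterministic case and the order $\alpha=0$ are handled exactly as in Theorem~\ref{thm:sub}. So assume $p_1,q_1<1$ and $\alpha>0$. We claim that
\begin{align}\label{eq:subE}
E_{\bp}(t)+E_{\bq}(t)\leq1-t+E_{\bw}(t),\qquad t\in[0,1].
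\end{align}
This restates~\cite[Theorem~2]{sjdc} in terms of excess functions, and we use the same estimate $P_l+Q_l\leq1+W_l$, which follows from~\eqref{eq:glb}.

Let $k$ and $l$ attain the maximum in~\eqref{eq:E} for $\bp$ and $\bq$, respectively. By symmetry, assume $k\leq l$. If $k=0$, the left side of~\eqref{eq:subE} is $E_{\bq}(t)$, which is at most $1-t$ by~\eqref{eq:E}. If $k\geq1$, the left side is at most
\begin{align*}
(P_l-t)+(Q_l-lt)\leq1-t+(W_l-lt)\leq1-t+E_{\bw}(t).
\end{align*}
This proves~\eqref{eq:subE}. The inequality is strict for $\max\{p_1,q_1\}<t<1$, where its left side vanishes. Rewrite it as
\begin{align*}
1-t-E_{\bw}(t)\leq\bigl(1-t-E_{\bp}(t)\bigr)+\bigl(1-t-E_{\bq}(t)\bigr).
\end{align*}
Lemma~\ref{lem:int} now gives $T_\alpha(\bw)<T_\alpha(\bp)+T_\alpha(\bq)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\begin{proof}
For $z\in[0,\frac16]$, define
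\begin{align*}
\ba_z=\bigl(\tfrac12,\tfrac12-z,z\bigr),\qquad
\bb_z=\bigl(\tfrac23,\tfrac13-z,z\bigr),\qquad
g(z)=H_\alpha(\bb_z)-H_\alpha(\ba_z).
\end{align*}
After appending zeros, both PMFs lie in $\cP_n$. For $y<z$ in this interval, the pointwise minimum and maximum of the partial sums of $\ba_y$ and $\bb_z$ are the partial sums of $\ba_z$ and $\bb_y$. Thus $\ba_y\wedge\bb_z=\ba_z$ and $\ba_y\vee\bb_z=\bb_y$, so
\begin{align*}
H_\alpha(\ba_y\wedge\bb_z)+H_\alpha(\ba_y\vee\bb_z)-H_\alpha(\ba_y)-H_\alpha(\bb_z)=g(y)-g(z).
\end{align*}
Either supermodularity or submodularity would therefore make $g$ monotone. However, for $0<z\leq\frac16$,
\begin{align*}
\frac{1-\alpha}{\alpha}\,g'(z)
=\frac{z^{\alpha-1}-(\frac13-z)^{\alpha-1}}{S_\alpha(\bb_z)}
-\frac{z^{\alpha-1}-(\frac12-z)^{\alpha-1}}{S_\alpha(\ba_z)}.
\end{align*}
At $z=\frac16$, the first fraction on the right vanishes and the second is positive, so $g'(\frac16)<0$. Strict concavity of $x^\alpha$ gives $S_\alpha(\bb_0)<S_\alpha(\ba_0)$. Since $z^{\alpha-1}\to\infty$ as $z\downarrow0$, it follows that $g'(z)\to+\infty$. Hence $g$ is not monotone.
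\end{proof}
\end{document}
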